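# OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITH AN ACTIVE BOUND ON THE CONTACT FORCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Optimal control of the obstacle problem is studied under a pointwise upper bound on the contact force which is allowed to be active. The setting is the Laplacian in at most three dimensions, with Lipschitz continuous load and bound, no control constraints, and $L^2$- or point tracking. The bound is eliminated by an explicit change of the data. Away from the tracking points, local solutions satisfy a strong stationarity system with a shifted adjoint state. Where in addition the load exceeds the bound, the optimal control jumps at the free boundary between two values that depend on the data only. In the same region, every limit of first order points of an $\ell^1$-penalty scheme has a strongly active set of locally finite perimeter, and it has this jump at almost every point of the reduced boundary. There the complementarity gap is locally of order $\gamma^{-3/2}$ in the penalty parameter $\gamma$, and this order is attained whenever such a boundary is present. A one-dimensional example shows that discretization can destroy the jump condition.

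2020 *Mathematics Subject Classification.* 49K21, 49M20, 35R35, 90C33.

## 1. INTRODUCTION

We consider the control of a membrane that rests on an obstacle of limited strength:

$$
\begin{aligned}
(1a)\quad&\text{Minimize } J(y,u)=j(y)+\frac\nu2\|u\|^2_{L^2(\Omega)}\\
(1b)\quad&\text{over }(y,u,\xi)\in H_0^1(\Omega)\times L^2(\Omega)\times L^2(\Omega)\\
(1c)\quad&\text{subject to }-\Delta y=u+f+\xi,\quad y\ge0,\quad 0\le\xi\le\phi,\quad(\xi,y)_{L^2(\Omega)}=0.
\end{aligned}
$$

The load $F=-f$ presses the membrane onto the obstacle, $\xi$ is the contact force, and $\phi>0$ is the largest force that the obstacle can bear. The functional $j$ is of $L^2$- or point tracking type.

Without the bound $\xi\le\phi$, strong stationarity of local solutions goes back to [17, 18] for $L^2$-tracking. Control constraints, state constraints and point tracking are treated in [21], [19] and [4], respectively. In the classical system for unconstrained controls, $\nu u$ equals the adjoint state, which is a Sobolev function and vanishes where $\xi>0$.

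The bound was introduced for point tracking by Hintermüller, Löbhard and Tber [14], who carried the $\ell^1$-penalty (elastic mode) method of [1] over to function space. Their limiting analysis assumes a priori estimates for the iterates. It yields conditions that tie the adjoint state to the contact force only if $\xi<\phi$ holds almost everywhere for all iterates. We know of no stationarity theory for an active bound. Such a bound is a control constraint on the unknown contact set, and the difference quotients of $u\mapsto\xi$ concentrate on the free boundary.

We ask what optimality requires at the free boundary when the bound is active, and whether the penalty method detects this requirement. We assume $n\le3$, Lipschitz continuous $f$ and $\phi$, and no control constraints. In the region $\{F>\phi\}$, away from the tracking points, the answer to the first question is the *lift-off condition*

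$$
u=F-\phi\ \text{ on the contact side},\qquad u=F-\sqrt{\phi(2F-\phi)}\ \text{ on the free side.}\tag{2}
$$

It is contained in a strong stationarity system that needs no regularity of the free boundary (Theorem 2.5). The two values differ, so the classical system cannot hold at such a boundary.

For the second question we penalize $(\xi,y)$ and keep all other constraints. Limits of arbitrary first order points satisfy (2) almost everywhere on the reduced boundary of the strongly active set in this region (Theorem 3.6). No minimality, boundedness or inactivity of the iterates is assumed. Near such a boundary, the gap has the exact order $\gamma^{-3/2}$ and the $H^1$-norm of the adjoint state has the exact order $\gamma^{1/4}$ (Theorem 3.7). Without the bound, these quantities are $O(\gamma^{-2})$ and $O(1)$ for $L^2$-tracking [14, Prop. 2.7]. We do not claim the sign conditions of strong stationarity for these limits. Our limit theorems also do not cover the variant in [14, Sec. 3] that penalizes $y\ge0$ as well.

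Several ingredients come from earlier work. Minimizing over the control for a fixed state is an idea of Christof and Wachsmuth [5]. It leads to a one-phase biharmonic Alt–Caffarelli functional. Free boundary conditions for such functionals, and domain variations for a singular perturbation of them, are studied in [7, 8]. For the second order Bernoulli problem, rectifiability of non-minimizing free boundaries is proved in [15]. Our main estimate comes from testing the adjoint equation with a regularized square root of the state. It uses an integration by parts identity known from thin film equations [6], and a pointwise argument modeled on Frehse's treatment of the biharmonic obstacle problem [11].

Section 2 eliminates the bound and derives the stationarity system. Section 3 analyzes the penalty scheme. Section 4 gives a discretized example in which the penalty is exact at strict local solutions whose limits violate (2). This resembles pinning in lattice Bernoulli problems [10].

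**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, $t^\pm=\max\{\pm t,0\}$, and $\chi_A$ for the characteristic function of $A$. Quasi everywhere (q.e.) statements refer to quasi-continuous representatives [3]. The reduced boundary of a set $E$ is $\partial^*E$, see [9]. The positive constants $c,C$ may change from line to line.

## 2. THE PROBLEM WITH BOUNDED CONTACT FORCE

The following hypotheses are in force throughout.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain and $\nu>0$. The functions $f,\phi$ are Lipschitz continuous on $\bar\Omega$, and $\phi\ge\phi_0>0$. For $\alpha\ge0$, $y_d\in L^2(\Omega)$, a finite and possibly empty set $I\subset\Omega$, and $y_w\in\mathbb R$,

$$
j(y)=\frac\alpha2\|y-y_d\|^2+\frac12\sum_{w\in I}(y(w)-y_w)^2 .
$$

The states belong to $Y=\{y\in H_0^1(\Omega)\mid\Delta y\in L^2(\Omega)\}$. This space embeds into $H^2_{loc}(\Omega)$, and compactly into $H^1_0(\Omega)\cap C(\bar\Omega)$ [12, Ch. 8]. In particular $\Delta y=0$ a.e. on $\{y=0\}$. Since $(0,-f,0)$ is feasible, the direct method gives a solution of (1). Local solutions are defined by the $L^2$-distance of the controls.

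With $F=-f$ we introduce the Lipschitz functions

$$
\psi=(F-\phi)^+,\qquad\sigma=\phi+\psi-\sqrt{\phi^2+2\phi\psi},\qquad m=F^+-\psi,\qquad b=F^+-\sigma.\tag{3}
$$

Where $F\le\phi$ we have $\sigma=\psi=0$. Elsewhere $0<\sigma<\psi$, and these are the two values in (2). Moreover,

$$
m=\min\{F^+,\phi\},\qquad b=(F-\sigma)^+,\qquad b^2=(F^+)^2-\psi^2,\qquad m\le b\le Cm.\tag{4}
$$

We set $\Omega_I=\Omega\setminus I$ and $\Omega_+=\{x\in\Omega_I\mid F(x)>\phi(x)\}$. For a state $y$ we abbreviate $\Lambda=\{x\in\Omega\mid y(x)=0\}$ and $g=\alpha(y-y_d)$.

### 2.1. Elimination of the Bound

Let $S(h)\in H_0^1(\Omega)$ solve the obstacle problem with zero obstacle and right hand side $h$, and let $\Xi(h)=-\Delta S(h)-h$. For $h\in L^2(\Omega)$, the Lewy–Stampacchia inequality states that $0\le\Xi(h)\le h^-$ [20]. We need a weighted form of the known $L^1$-contraction property, cf. [5, Thm. 2.3].

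**Lemma 2.2.** *Let $h_1,h_2\in L^2(\Omega)$, $d=S(h_1)-S(h_2)$, and $0\le\omega\in C^\infty(\bar\Omega)$. Then*

$$
\int_\Omega\omega\,|\Xi(h_1)-\Xi(h_2)|+\int_\Omega\nabla\omega\cdot\nabla|d|\le\int_\Omega\omega\,|h_1-h_2|.\tag{5}
$$

*Moreover, $\Xi$ is continuous on $L^2(\Omega)$.*

*Proof.* Put $e=\Xi(h_1)-\Xi(h_2)$. Test $-\Delta d=h_1-h_2+e$ with $\omega\max\{-1,\min\{1,d/\varepsilon\}\}$, drop the non-negative term containing $|\nabla d|^2$, and let $\varepsilon\to0$. On $\{d\ne0\}$, complementarity gives $e\operatorname{sgn}d=-|e|$. On $\{d=0\}$ we have $|e|=|h_1-h_2|$ a.e. This proves (5). The choice $\omega=1$, the bound $0\le\Xi(h)\le|h|$ and Vitali's theorem give the continuity. $\square$

The following problem has no upper bound on its contact force $\zeta$:

$$
\begin{aligned}
(6a)\quad&\text{Minimize }\hat J(y,v)=j(y)-\nu(\sigma,\Delta y)+\frac\nu2\|v\|^2\\
(6b)\quad&\text{over }(y,v,\zeta)\in Y\times L^2(\Omega)\times L^2(\Omega)\\
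(6c)\quad&\text{subject to }-\Delta y=v+f+\sigma+\zeta,\quad y\ge0,\quad\zeta\ge0,\quad(\zeta,y)=0.
\end{aligned}
$$

For $0\le y\in Y$ define

$$
u[y]=F-\Delta y-m\chi_\Lambda,\qquad v[y]=F-\sigma-\Delta y-b\chi_\Lambda.\tag{7}
$$

**Proposition 2.3.** *Problems (1) and (6) have the same globally optimal states and the same locally optimal states. The solutions belonging to such a state $y$ are $(y,u[y],m\chi_\Lambda)$ and $(y,v[y],b\chi_\Lambda)$, respectively.*

*Proof.* Fix $0\le y\in Y$. The controls are determined outside $\Lambda$, while $u=F-\xi$ and $v=F-\sigma-\zeta$ a.e. on $\Lambda$. The remaining problems for $\xi\in[0,\phi]$ and $\zeta\ge0$ are strictly convex. By (4), their minimizers are $m\chi_\Lambda$ and $b\chi_\Lambda$. Hence all local solutions have the stated form. Again by (4),

$$
\|u[y]\|^2=\|F-\Delta y\|^2-\int_\Lambda b^2,\qquad\|v[y]\|^2=\|F-\sigma-\Delta y\|^2-\int_\Lambda b^2.\tag{8}
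$$

Thus $J(y,u[y])-\hat J(y,v[y])=\frac\nu2(\sigma,2F-\sigma)$ does not depend on $y$. This proves the claim on global solutions.

Let $y$ be locally optimal for (1), and let $(y_k,v_k,\zeta_k)$ be feasible for (6) with $v_k\to v[y]$. By Lemma 2.2, $\zeta_k\to b\chi_\Lambda$ and $\Delta y_k\to\Delta y$ in $L^2(\Omega)$, so $y_k\to y$ uniformly. With $\Lambda_k=\{y_k=0\}$ we obtain

$$
|\Lambda_k\setminus\Lambda|\to0,\qquad\|b\chi_{\Lambda\setminus\Lambda_k}\|\le\|\zeta_k-b\chi_\Lambda\|\to0 .
$$

Since $m\le b$, it follows that $u[y_k]\to u[y]$. For large $k$, therefore,

$$
\hat J(y_k,v_k)-\hat J(y,v[y])\ge J(y_k,u[y_k])-J(y,u[y])\ge0 .
$$

The converse follows by exchanging the two problems and using $b\le Cm$. $\square$

**Remark 2.4.** If $\alpha>0$ and $\sigma\in Y$, then up to a constant (6) is problem (1) without the bound, with the data $f+\sigma$ and $y_d+\frac\nu\alpha\Delta\sigma$.

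### 2.2. Strong Stationarity

For a feasible point of (1), the critical cone is

$$
\mathcal K=\{\eta\in H_0^1(\Omega)\mid\eta\ge0\text{ q.e. on }\Lambda,\ (\xi,\eta)=0\}.
$$

In general $\hat J$ is not continuous on $H_0^1(\Omega)$, because of the point evaluations and the boundary values of $\sigma$. We use (5) to localize the argument of Mignot [17].

**Theorem 2.5.** *Let Assumption 2.1 hold and let $(y,u,\xi)$ be a local solution of (1). There is $p\in L^2(\Omega)\cap H^1_{loc}(\Omega_I)$ such that, with $\lambda=-\Delta p+g$ in $\Omega_I$,*

$$
\begin{aligned}
(9a)\quad&\xi=m\chi_\Lambda,\qquad u=\tfrac1\nu p+(\psi-\sigma)\chi_\Lambda,\\
(9b)\quad&-(p,\Delta\eta)+j'(y)\eta=0\quad\text{for all }\eta\in Y\text{ with }|\eta|\le Cy\text{ for some }C,\\
(9c)\quad&p=\nu\sigma\ \text{ a.e. on }\{\xi>0\},\qquad p\le\nu\sigma\ \text{ q.e. on }\Lambda\setminus I,\\
(9d)\quad&\langle\lambda,\eta\rangle\ge0\quad\text{for all }\eta\in\mathcal K\text{ with compact support in }\Omega_I.
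\end{aligned}
$$

*Proof.* Set $v=v[y]$ and $p=\nu(v+\sigma)$. Proposition 2.3 and $b-m=\psi-\sigma$ give (9a). The equality in (9c) holds since $v=0$ a.e. on $\Lambda\cap\{F>0\}$. For $\eta$ as in (9b) and small $|t|$, the point $(y+t\eta,u-t\Delta\eta,\xi)$ is feasible for (1). Since $\Delta\eta=0$ a.e. on $\Lambda$, differentiation at $t=0$ yields (9b).

Fix an open set $U\Subset\Omega_I$ and $\omega\in C_c^\infty(\Omega_I;[0,1])$ with $\omega=1$ near $\bar U$. Put $h_0=v+f+\sigma$. For $h\in L^2(\Omega)$ with compact support in $U$ and $t>0$, let

$$
d_t=\frac{S(h_0+th)-y}{t},\qquad e_t=\frac{\Xi(h_0+th)-\Xi(h_0)}t .
$$

We have $\{\Xi(h_0)>0\}=\{\xi>0\}$, so $\mathcal K$ is also the critical cone of (6c). By Mignot's differentiability theorem [17], $d_t$ converges in $H_0^1(\Omega)$, as $t\to0$, to the solution $d=d(h)\in\mathcal K$ of

$$
\langle-\Delta d-h,\eta-d\rangle\ge0\quad\text{for all }\eta\in\mathcal K .
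$$

The map $h\mapsto d(h)$ is Lipschitz continuous from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$.

By (5), $|d_t|$ is subharmonic in $\Omega\setminus\bar U$. The mean value inequality, and (5) with the weight $1-\omega$, give

$$
\sum_{w\in I}|d_t(w)|+\int_\Omega(1-\omega)|e_t|\le C\|d_t\|_{L^1(\Omega\setminus U)} .
$$

Moreover, $-(\sigma,\Delta d_t)=(\nabla(\omega\sigma),\nabla d_t)+((1-\omega)\sigma,e_t)$. Local optimality of $v$ in (6) therefore implies

$$
0\le\nu\langle h,v\rangle+(g,d(h))+\nu(\nabla(\omega\sigma),\nabla d(h))+C\|d(h)\|_{L^1(\Omega\setminus U)}.\tag{10}
$$

Applying this to $\pm h$ we find $|(h,v)|\le C\|h\|_{H^{-1}(\Omega)}$. Hence $\theta v\in H_0^1(\Omega)$ for all $\theta\in C_c^\infty(U)$. By mollification, (10) extends to all $h\in H^{-1}(\Omega)$ with compact support in $U$.

If $\eta\in\mathcal K$ has compact support in $U$, then $d(-\Delta\eta)=\eta$, and (10) becomes (9d). If $\mu\in H^{-1}(\Omega)$ is a non-negative measure with compact support in $\Lambda\cap U$, then $d(-\mu)=0$, and (10) gives $\int v\,d\mu\le0$. Every Borel set of positive capacity contains the compact support of a non-zero, non-negative measure in $H^{-1}(\Omega)$. Thus $v\le0$ q.e. on $\Lambda\cap U$. As $U$ was arbitrary, the proof is complete. $\square$

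Where $F\le\phi$, these are the usual conditions. In $\Omega_+$, the Sobolev function $p/\nu$ equals $u$ outside $\Lambda$ and $\sigma$ a.e. on $\Lambda$, while $u=\psi$ a.e. on $\Lambda$. This is the weak form of (2).

**Corollary 2.6.** *Let $(y,u,\xi)$ be a local solution of (1), and let $B\Subset\Omega_+$ be a ball with $0<|B\cap\Lambda|<|B|$. Then $u\notin W^{1,1}(B)$. If $u_k\rightharpoonup u$ in $L^2(\Omega)$, then $\|u_k\|_{W^{1,s}(B)}\to\infty$ for every $s>1$.*

*Proof.* If $u\in W^{1,1}(B)$, then so is $\chi_\Lambda=(u-p/\nu)/(\psi-\sigma)$. This is impossible for a non-constant characteristic function. The second claim follows by weak compactness. $\square$

For unconstrained controls, the adjoint states in [14] are $\nu u_k$. Their boundedness in $H^1$, on which the limiting analysis there rests, thus fails along every sequence that approaches such a solution.

## 3. THE $\ell^1$-PENALTY SCHEME

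### 3.1. First Order Points and Uniform Bounds

For $\gamma>0$ we consider the problem

$$
\text{Minimize }J(y,u)+\gamma(\xi,y)\quad\text{subject to}\quad-\Delta y=u+f+\xi,\quad y\ge0,\quad0\le\xi\le\phi.\tag{11}
$$

It has a global solution by the direct method. After substituting $u=F-\Delta y-\xi$, it is a smooth problem for $(y,\xi)$ on a convex subset of $Y\times L^2(\Omega)$. Hence every local solution is a *first order point*, that is, a feasible point of (11) with

$$
\begin{aligned}
(12a)\quad&\xi=\phi\ \text{ a.e. on }\{\nu u>\gamma y\},\qquad\xi=0\ \text{ a.e. on }\{\nu u<\gamma y\},\\
(12b)\quad&\langle\vartheta,\eta\rangle:=-\nu(u,\Delta\eta)+j'(y)\eta+\gamma(\xi,\eta)\ge0\quad\text{for all }0\le\eta\in Y,\\
(12c)\quad&\langle\vartheta,y\rangle=0.
\end{aligned}
$$

The adjoint state is $\nu u$. By (12b) and (12c), $\langle\vartheta,\eta\rangle=0$ whenever $\eta\in Y$ and $|\eta|\le Cy$. In particular, $\vartheta$ acts on $C_c^\infty(\Omega)$ as a non-negative Radon measure supported in $\Lambda$.

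**Lemma 3.1.** *A first order point satisfies $u\in H^1_{loc}(\Omega_I)$ and $u\le\psi$ q.e. on $\Lambda\setminus I$. For $\eta\in H^1_0(\Omega)$ with compact support in $\Omega_I$,*

$$
\nu(\nabla u,\nabla\eta)+(\gamma\xi+g,\eta)=\int_\Lambda\eta\,d\vartheta.\tag{13}
$$

*Proof.* We have $-\nu\Delta u=\vartheta-\gamma\xi-g$ in $\Omega_I$. As $n\le3$, $u$ is locally the sum of a superharmonic and a continuous function. We use the corresponding lower semi-continuous representative, which is the limit of its averages at every point.

Suppose that $u(x_0)>\psi(x_0)$ for some $x_0\in\Lambda\setminus I$. Near $x_0$ we then have $u>\psi$ and $\nu u>\gamma y$. Hence $\xi=\phi$ and $\Delta y=F-\phi-u<0$ there. This contradicts the minimality of $y$ at $x_0$. Thus $u\le\psi$ everywhere on $\Lambda\setminus I$.

For $n=1$ the regularity claim is clear. Otherwise take balls $B'\Subset B\Subset\Omega_I$, and let $G$ be the Green potential in $B$ of $\vartheta|_{\bar B'}$. Then $\nu u$ is the sum of $G$, a superharmonic function and a continuous function on $B$. So $G\le\nu u+C$ on $\bar B'$, and $G$ is bounded on the support of its measure. By the Maria–Frostman principle, the same bound holds in all of $B$ [2]. Thus $G$ has finite energy, and $u\in H^1_{loc}(B')$.

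The chosen representative is therefore quasi-continuous [9, Sec. 4.8]. Finally, (13) is the integral representation of non-negative elements of $H^{-1}$ [3, Sec. 6.4]. $\square$

In particular, a solution as in Corollary 2.6 is not a first order point of (11) for any $\gamma$.

From now on, constants do not depend on $\gamma$ or on the first order point, unless stated otherwise. We set

$$
z=(u-\psi)^+,\qquad q=(u-\psi)^- .
$$

**Lemma 3.2.** *Every first order point satisfies*

$$
\|u\|+\|\Delta y\|+\gamma(\xi,y)\le C.\tag{14}
$$

*For every ball $B\Subset\Omega_I$ and every constant $M\ge\sup_B\psi$,*

$$
-\nu\Delta(u-M)^+\le|g|\quad\text{in }B.\tag{15}
$$

*For every compact $K\subset\Omega_I$ there is $C$ with*

$$
|u|+|\Delta y|\le C\ \text{ and }\ |\nabla y|^2\le Cy\ \text{ on }K,\qquad\int_K\big(|\nabla z|^2+\gamma\xi z\big)\le C.\tag{16}
$$

*Proof.* Equation (12c) reads $\nu(u,u+f+\xi)+j'(y)y+\gamma(\xi,y)=0$. Since $j'(y)y\ge-C$ and $0\le\xi\le\phi$, this gives (14). It follows that $\|g\|+\|y\|_{L^\infty(\Omega)}\le C$.

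Let $0\le\omega\in C_c^\infty(B)$. For $\eta=\omega\min\{1,(u-M)^+/\varepsilon\}$, the right hand side of (13) vanishes by Lemma 3.1. Dropping non-negative terms and letting $\varepsilon\to0$ proves (15). For $\eta=\omega\min\{1,u^-/\varepsilon\}$, the right hand side is non-negative, and $\xi\eta=0$ by (12a). This gives $-\nu\Delta u^-\le|g|$. The local maximum principle for subsolutions and (14) now bound $u$ locally, and hence also $\Delta y$.

In particular $y\in C^1(\Omega_I)$. Since $y\ge0$, Harnack's inequality and the interior gradient estimate give $|\nabla y(x)|\le C(y(x)/r+r)$ for $x\in K$ and $0<r\le r_0$. Choosing $r$ as a small multiple of $\sqrt{y(x)}$, or letting $r\to0$ if $y(x)=0$, yields the gradient bound.

Finally, take $\eta=\omega^2z$ in (13), with a cut-off function $\omega$ for $K$. Then

$$
\nu(\nabla z+\nabla\psi,\nabla(\omega^2z))+(\gamma\xi+g,\omega^2z)=0,
$$

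and Young's inequality gives the last estimate. $\square$

Where $\psi=0$, (12a) implies $\gamma\xi y\le\nu\xi z$. By (16), the gap is therefore $O(\gamma^{-2})$ on compact subsets of $\Omega_I\setminus\Omega_+$, whether or not the iterates touch the bound.

### 3.2. The Complementarity Gap

In $\Omega_+$ we have $F=\phi+\psi$, so the state equation takes the form

$$
\Delta y=(\phi-\xi)+q-z.\tag{17}
$$

The only negative contribution is $-z$, which is controlled by (16).

**Proposition 3.3.** *Let $K\subset\Omega_+$ be compact. There are $L,C>0$ such that for every first order point and every $\ell$ with $L\gamma^{-1/2}\le\ell\le1$, the function $\rho=\sqrt{y+\ell^2}$ satisfies*

$$
\int_K\rho\,|D^2\rho|^2+\frac1\ell\int_K\xi\,(\gamma y+q+\phi-\xi)\le C.\tag{18}
$$

*Proof.* Take $0\le\omega\in C_c^\infty(\Omega_+)$ with $\omega=1$ on $K$. On its support, (16) gives

$$
\rho+|\nabla\rho|\le C,\qquad2|\nabla\rho|^2\le C_1\,y/\ell^2.\tag{19}
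$$

The function $\eta=\omega(\rho-\ell)$ belongs to $Y$ and satisfies $0\le\eta\le\omega y/(2\ell)$. Hence $\langle\vartheta,\eta\rangle=0$. With $u=F-\Delta y-\xi$, this reads

$$
(\Delta y+\xi,\Delta\eta)+\frac\gamma\nu(\xi,\eta)=-(\nabla F,\nabla\eta)-\frac1\nu(g,\eta).
$$

By (19), the right hand side is bounded and $|\Delta\eta-\omega\Delta\rho|\le C$. Therefore

$$
\int\omega\,\Delta y\,\Delta\rho+\int\omega\,\xi\Big(\Delta\rho+\frac\gamma\nu(\rho-\ell)\Big)\le C.\tag{20}
$$

For the first integral, consider the vector field

$$
W=\rho\,(\Delta\rho\,\nabla\rho-D^2\rho\,\nabla\rho)+\tfrac12|\nabla\rho|^2\nabla\rho .
$$

For smooth $\rho$, differentiation gives

$$
\operatorname{div}W=\rho\big((\Delta\rho)^2-|D^2\rho|^2\big)+\tfrac32|\nabla\rho|^2\Delta\rho,
$$

cf. [6]. By mollification this holds in the sense of distributions for $\rho\in H^2_{loc}\cap C^1$. Since $\Delta y=2\rho\Delta\rho+2|\nabla\rho|^2$, we obtain

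$$
\Delta y\,\Delta\rho=\tfrac23\rho(\Delta\rho)^2+\tfrac43\rho|D^2\rho|^2+\tfrac43\operatorname{div}W.\tag{21}
$$

From $\rho D^2\rho=\frac12D^2y-\nabla\rho\otimes\nabla\rho$ and (19) we see that $|W|\le C(1+|D^2y|)$ on the support of $\omega$. By (14) and interior regularity, $\int W\cdot\nabla\omega$ is bounded. So the first integral in (20) is at least $\frac43\int\omega\rho|D^2\rho|^2-C$.

For the second integral choose $L^2=2\nu C_1$, so that $C_1/\ell^2\le\gamma/(2\nu)$. Using $\rho-\ell\ge y/(2\rho)$, (17) and (19), we find

$$
\Delta\rho+\frac\gamma\nu(\rho-\ell)\ge\frac1{2\rho}\Big(\Delta y-2|\nabla\rho|^2+\frac\gamma\nu y\Big)\ge\frac1{2\rho}\Big(\phi-\xi+q+\frac{\gamma y}{2\nu}\Big)-\frac z{2\ell}.
$$

On $\{\omega\xi>0\}$ we have $\gamma y\le\nu u\le C$, and hence $\rho\le C\ell$. By (16), $\ell^{-1}\int\omega\xi z\le C/(\gamma\ell)\le C/L^2$. Inserting these estimates into (20) proves (18). $\square$

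**Corollary 3.4.** *For compact $K\subset\Omega_+$ and large $\gamma$, every first order point satisfies*

$$
\int_K\xi y\le C\gamma^{-3/2},\qquad\int_K|\nabla u|^2\le C\gamma^{1/2}.\tag{22}
$$

*Proof.* Let $\omega\in C_c^\infty(\Omega_+)$ be a cut-off function for $K$. Apply (18) on its support with $\ell=L\gamma^{-1/2}$. This gives the first estimate, and also $\gamma\int\omega^2\xi q\le C\gamma^{1/2}$. Taking $\eta=\omega^2q\ge0$ in (13) yields

$$
\nu(\nabla q-\nabla\psi,\nabla(\omega^2q))\le(\gamma\xi+g,\omega^2q).
$$

Thus $\int_K|\nabla q|^2\le C\gamma^{1/2}$. We conclude with $u=\psi+z-q$ and (16). $\square$

### 3.3. Limiting Stationarity Conditions

Let $\gamma_k\to\infty$, and let $(y_k,u_k,\xi_k)$ be any first order point of (11) for $\gamma=\gamma_k$.

**Proposition 3.5.** *Along a subsequence, $y_k\to y$ in $H_0^1(\Omega)\cap C(\bar\Omega)$, and $(u_k,\xi_k)\to(u,\xi)$ weakly in $L^2(\Omega)$ and strongly in $L^2_{loc}(\Omega_+)$. The limit is feasible for (1), and $-\nu\Delta u+j'(y)=0$ in $\{y>0\}$. The strongly active set*

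$$
E=\{\xi>0\}\cap\Omega_+
$$

*has locally finite perimeter in $\Omega_+$, and $\xi=\phi$, $u=\psi$ a.e. on $E$. Moreover,*

$$
\chi_{\{y>0\}}\sqrt y\,|D^2\sqrt y|^2\in L^1_{loc}(\Omega_+).\tag{23}
$$

*Proof.* The weak convergence, the convergence of $y_k$ and feasibility follow from (14). By (16) we may assume that $z_k\to z$ in $L^2_{loc}(\Omega_I)$, where $z\in H^1_{loc}(\Omega_I)$ and $\xi z=0$.

Let $K\subset\{y>0\}$ be compact. For large $k$, $\vartheta_k$ vanishes near $K$, and $\xi_k=0$ on $K$ except where $u_k\ge c\gamma_k$. Chebyshev's inequality gives $\gamma_k\int_K\xi_k\le C/\gamma_k$, and the adjoint equation in $\{y>0\}$ follows.

For the strong convergence we split $\Omega_+$ into three sets.

- On compact subsets of $\{y>0\}\cap\Omega_+$, (16) gives $\xi_k=0$ and $\nu\Delta u_k=g_k$ for large $k$. So $u_k\to u$ locally uniformly.
- On $\Lambda\cap\{z=0\}$, the sum $(\phi-\xi_k)+q_k=\Delta y_k+z_k$ of two non-negative functions tends locally weakly to zero. Thus $\xi_k\to\phi$ and $u_k\to\psi$ in measure.
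- On $\Lambda\cap\{z>0\}$ we have $\xi=0$, so $\xi_k\to0$ in $L^1$. Since $q_kz_k=0$, also $q_k\to0$ and $u_k\to\psi+z$ in measure.

The local uniform bounds now give convergence in $L^2_{loc}(\Omega_+)$, and hence $y_k\to y$ in $H^2_{loc}(\Omega_+)\cap C^1_{loc}(\Omega_+)$. Within $\Omega_+$ and up to null sets, we have $z=(u-\psi)^+$ and $E=\Lambda\cap\{z=0\}$. Equation (17) holds for the limit and shows that

$$
z=\phi\ \text{ a.e. on }(\Lambda\cap\Omega_+)\setminus E,\qquad\Delta y\ge\phi-z\ \text{ a.e. on }\{y>0\}\cap\Omega_+.\tag{24}
$$

Fix a compact $K\subset\Omega_+$. Letting $k\to\infty$ in (18), we get $\int_K\rho|D^2\rho|^2\le C$ for $\rho=\sqrt{y+\ell^2}$ and all $0<\ell\le1$. Fatou's lemma gives (23).

Next let $\theta=\phi_0/(4C_1)$ and

$$
N_\ell=K\cap\{0<y<\theta\ell^2\}\cap\{z<\phi_0/2\}.
$$

On $N_\ell$, (19) and (24) give $2\rho\Delta\rho\ge\phi_0/4$, and $\rho\le C\ell$. Thus $\rho|D^2\rho|^2\ge c/\ell$ there, so $|N_\ell|\le C\ell$. By (24), the functions

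$$
\chi^\ell=\Big(1-\frac y{\theta\ell^2}\Big)^+\Big(1-\frac{2z}{\phi_0}\Big)^+
$$

converge to $\chi_E$ a.e. in $\Omega_+$ as $\ell\to0$. Since $|\nabla y|^2\le Cy$, they satisfy $|\nabla\chi^\ell|\le C\ell^{-1}\chi_{N_\ell}+C|\nabla z|$ on $K$. Their gradients are therefore bounded in $L^1(K)$, and $E$ has locally finite perimeter. $\square$

If the iterates are global solutions of (11), then the limit solves (1), by weak lower semi-continuity of $J$. The next theorem requires no optimality.

**Theorem 3.6.** *Let Assumption 2.1 hold and let $(y,u,\xi)$ be a limit as in Proposition 3.5. For $\mathcal H^{n-1}$-a.e. $x_0\in\partial^*E\cap\Omega_+$, with outer unit normal $e$ of $E$ and $H=\{x\mid x\cdot e>0\}$, we have*

$$
y(x_0+x)=\frac{b(x_0)}2\big((x\cdot e)^+\big)^2+o(|x|^2)\quad\text{as }x\to0,
$$

$$
u(x_0+r\,\cdot)\to\sigma(x_0)\chi_H+\psi(x_0)(1-\chi_H)\quad\text{in }L^2_{loc}(\mathbb R^n)\text{ as }r\to0 .
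$$

*Proof. Step 1: Domain variations.* Fix a unit vector $e$ and $\omega\in C_c^\infty(\Omega_+)$. Consider first an iterate, and omit the index $k$. The function $\eta=\omega\,\partial_ey$ is continuous, belongs to $H^1_0(\Omega)$, and vanishes on $\Lambda$. So the right hand side of (13) is zero. By approximation of $y$ in $H^2_{loc}$,

$$
(\nabla u,\nabla\eta)=\int\big(u\,R(y,\omega)+\omega\,\partial_eu\,\Delta y\big),
$$

where

$$
R(y,\omega)=\Delta y\,\partial_e\omega-\partial_ey\,\Delta\omega-2\nabla\partial_ey\cdot\nabla\omega .
$$

Put $s=(u-\gamma y/\nu)^+$. By (12a), $\xi\,\partial_e(u-\gamma y/\nu)=\phi\,\partial_es$ a.e. We insert $\Delta y=F-u-\xi$ and integrate by parts. Then (13) becomes

$$
\int\Big(u\,R(y,\omega)+\big(\tfrac12u^2-Fu+\phi s\big)\partial_e\omega\Big)=\int\Big(u\,\partial_eF-s\,\partial_e\phi-\tfrac1\nu g\,\partial_ey\Big)\omega .
$$

By (22), $\phi s_k=\xi_k(u_k-\gamma_ky_k/\nu)\to\xi u$ in $L^1_{loc}(\Omega_+)$. Hence the limit satisfies

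$$
\Big|\int\Big(u\,R(y,\omega)+u\big(\tfrac12u-F+\xi\big)\partial_e\omega\Big)\Big|\le C\int\big(1+|g||\nabla y|\big)|\omega|,\tag{25}
$$

with one constant $C$ for all $\omega$ supported in a given compact subset of $\Omega_+$.

*Step 2: Choice of the point.* For a locally integrable function $G$, one has $r^{1-n}\int_{B_r(x_0)}|G|\to0$ at $\mathcal H^{n-1}$-a.e. $x_0$ [9, Sec. 2.4.3]. Fix $x_0\in\partial^*E\cap\Omega_+$ with this property for the function in (23), and assume $x_0=0$. By De Giorgi's blow-up theorem, $\chi_E(r\,\cdot)\to1-\chi_H$ in $L^1_{loc}$ [9, Sec. 5.7]. In particular $y(0)=0$.

Let $M>\psi(0)$. Inequality (15) passes to the limit. Hence, near $0$, the bounded function $\beta=(u-M)^+$ is the sum of a subharmonic and a continuous function. It vanishes a.e. on $E$ near $0$, and $E$ has density $1/2$ at $0$. The upper semi-continuous representative therefore satisfies

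$$
\beta(0)=\lim_{r\to0}\frac1{|B_r|}\int_{B_r}\beta\le\frac12\lim_{r\to0}\sup_{B_r}\beta=\frac12\beta(0).
$$

Thus $\sup_{B_r}\beta\to0$. Since $M>\psi(0)$ was arbitrary, $\|z\|_{L^\infty(B_r)}\to0$. By (24), $\Lambda\setminus E$ is a null set near $0$, and

$$
\Delta y\ge\tfrac12\phi_0(1-\chi_E)\quad\text{a.e. near }0.\tag{26}
$$

*Step 3: Blow-up.* Set $y^r(x)=r^{-2}y(rx)$ and $u^r(x)=u(rx)$. On bounded sets and for small $r$, the functions $\sqrt{y^r}$ are uniformly Lipschitz and vanish at $0$, and $\Delta y^r$ is bounded. Every sequence $r\to0$ thus has a subsequence with $y^r\to y^0$ in $C^1_{loc}(\mathbb R^n)$ and weakly in $H^2_{loc}(\mathbb R^n)$. We have $y^0=0$ outside $H$, and $\Delta y^0\ge\phi_0/2$ in $H$ by (26).

By the choice of $x_0$, for each $T>0$,

$$
\int_{B_T\cap\{y^r>0\}}\sqrt{y^r}\,|D^2\sqrt{y^r}|^2=r^{1-n}\int_{B_{rT}\cap\{y>0\}}\sqrt y\,|D^2\sqrt y|^2\to0 .
$$

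So on each component of $\{y^0>0\}$, the function $\sqrt{y^0}$ is affine and vanishes on the boundary. The component is then a half-space contained in $H$. Any two such half-spaces intersect, and $y^0$ cannot vanish on an open subset of $H$. Consequently

$$
y^0(x)=\tfrac a2\big((x\cdot e)^+\big)^2\quad\text{for some }a>0 .
$$

On compact subsets of $H$ and for small $r$, we have $u^r=F(r\,\cdot)-\Delta y^r$ and $\nu\Delta u^r=r^2g(r\,\cdot)$. The last function tends to zero in $L^2$, because $n\le3$. Hence $u^r\to\bar u:=F(0)-a$ locally uniformly in $H$. Outside $H$, $u^r\to\psi(0)$ and $\xi(r\,\cdot)\to\phi(0)$ locally in measure. Thus $u^r$ converges strongly in $L^2_{loc}(\mathbb R^n)$.

*Step 4: The value of $a$.* For $\omega\in C_c^\infty(\mathbb R^n)$, insert $\omega(\cdot/r)$ into (25) and divide by $r^{n-1}$. Since $|\nabla y(x)|\le C|x|$, the right hand side is $O(r+r^{2-n/2})$ and tends to zero. The function $R(y^0,\omega)$ vanishes outside $H$, and

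$$
\int_HR(y^0,\omega)=-a\int_H\big(\partial_e\omega+(x\cdot e)\Delta\omega\big)=0 .
$$

Using $F-\phi=\psi$ and $\int_{\mathbb R^n}\partial_e\omega=0$, we are left with

$$
\Big(\tfrac12\bar u^2-F(0)\bar u+\tfrac12\psi(0)^2\Big)\int_H\partial_e\omega=0 .
$$

Hence $a^2=(F(0)-\bar u)^2=F(0)^2-\psi(0)^2$. By (4), $a=b(0)$ and $\bar u=\sigma(0)$. These values do not depend on the subsequence, which proves both assertions. $\square$

### 3.4. Sharpness of the Rates

The orders in (22) are attained along every sequence whose limit has a free boundary of this kind.

**Theorem 3.7.** *Consider the subsequence from Proposition 3.5, and let $B\Subset\Omega_+$ be a ball with $0<|B\cap E|<|B|$. There are $c,C>0$, with $c$ depending on the sequence, such that for large $k$*

$$
c\,\gamma_k^{-3/2}\le\int_B\xi_ky_k\le C\gamma_k^{-3/2},\qquad c\,\gamma_k^{1/4}\le\|\nabla u_k\|_{L^2(B)}\le C\gamma_k^{1/4}.
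$$

*Proof.* The upper bounds are (22). Put $\varepsilon_k=\gamma_k^{-1/2}$, and choose a ball $B'\Subset B$ with $0<|B'\cap E|<|B'|$. Let $a_k(x)$ be the mean of $\xi_k/\phi$ over $B_{\varepsilon_k}(x)$. Then $|\nabla a_k|\le C/\varepsilon_k$ and $a_k\to\chi_E$ in $L^1(B')$. The truncations of $a_k$ to $[\frac13,\frac23]$ have a non-constant limit. By Poincaré's inequality, the $L^1$-norms of their gradients are bounded from below. Hence

$$
T_k=\{x\in B'\mid\tfrac13<a_k(x)<\tfrac23\}\quad\text{satisfies}\quad|T_k|\ge c\,\varepsilon_k .
$$

We claim that for large $k$ and all $x\in T_k$,

$$
\varepsilon_k^{-n}\int_{B_{\varepsilon_k}(x)}\gamma_k\xi_ky_k\ge c,\qquad\varepsilon_k^{2-n}\int_{B_{\varepsilon_k}(x)}|\nabla u_k|^2\ge c.\tag{27}
$$

Integration over $T_k$ and Fubini's theorem then give the lower bounds.

Suppose that one of the quantities in (27) tends to zero along points $x_k\in T_k$ with $x_k\to x_0$. Let $\tilde y_k,\tilde u_k,\tilde\xi_k$ be the functions $\gamma_ky_k,u_k,\xi_k$ evaluated at $x_k+\varepsilon_kx$. On $B_2$, the functions $\tilde u_k$ and $\Delta\tilde y_k$ are bounded, and $\sqrt{\tilde y_k}$ is uniformly Lipschitz. Since $\tilde\xi_k\not\equiv0$ in $B_1$, (12a) gives $\tilde y_k\le C$ somewhere in $B_1$. So $\tilde y_k$ is bounded on $B_2$. Moreover,

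$$
\nu\Delta\tilde u_k\le\tilde\xi_k+\varepsilon_k^2\,g_k(x_k+\varepsilon_k\,\cdot),
$$

with equality in $\{\tilde y_k>0\}$. The last term tends to zero in $L^2(B_2)$. Caccioppoli's inequality for $C-\tilde u_k$ bounds $\tilde u_k$ in $H^1(B_1)$.

Along a subsequence, $\tilde y_k\to\tilde y$ uniformly and weakly in $H^2(B_1)$, $\tilde u_k\to\tilde u$ a.e. and weakly in $H^1(B_1)$, and $\tilde\xi_k\rightharpoonup\tilde\xi$. With the data frozen at $x_0$,

$$
\Delta\tilde y=F-\tilde u-\tilde\xi,\qquad\tilde\xi=\phi\ \text{ on }\{\nu\tilde u>\tilde y\},\qquad\nu\Delta\tilde u=\tilde\xi\ \text{ in }\{\tilde y>0\}.
$$

By assumption, either $\tilde\xi\tilde y=0$ or $\tilde u$ is constant. In both cases $\tilde\xi=0$ a.e. on $\{\tilde y>0\}$, and hence $\nu\tilde u\le\tilde y$ there. Almost everywhere on $\{\tilde y=0\}$ we have $\tilde u=F-\tilde\xi\ge\psi>0$, and hence $\tilde\xi=\phi$.

So the function $\nu\tilde u-\tilde y\in H^1(B_1)$ essentially omits the interval $(0,\nu\psi)$. One of the sets $\{\tilde y>0\}$ and $\{\tilde y=0\}$ must then be a null set. The mean of $\tilde\xi/\phi$ is thus $0$ or $1$, contradicting $x_k\in T_k$. $\square$

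## 4. A DISCRETIZED EXAMPLE

Let $\Omega=(-1,1)$, let $F>\phi>0$ be constants, and let $j(y)=\frac12(y(0)-\tau)^2$ with $\tau>0$. For $a\in(0,1)$ and $t=(a-|x|)^+$, set

$$
c(a)=\frac{6a\tau}{a^3+24\nu},\qquad y^a=c(a)\Big(\frac{t^2}2-\frac{t^3}{3a}\Big),\qquad\xi^a=\phi\,\chi_{\{|x|\ge a\}},\qquad u^a=u[y^a].
$$

This point is feasible for (1). At $x=\pm a$, its control jumps from $\psi$ to $F-c(a)$. Unless $c(a)=b$, Theorems 2.5 and 3.6 show that it is neither a local solution of (1) nor a weak limit of first order points of (11) as $\gamma\to\infty$.

Let $h=1/N$ and $x_i=ih$ for $|i|<N$. Let $\Delta_h$ be the three-point Laplacian with zero boundary values. The discrete problem is

$$
\begin{aligned}
(28a)\quad&\text{Minimize }\tfrac12(y_0-\tau)^2+\tfrac\nu2h\textstyle\sum_iu_i^2\\
(28b)\quad&\text{subject to }\Delta_hy=F-u-\xi,\quad y_i\ge0,\quad0\le\xi_i\le\phi,\quad\xi_iy_i=0 .
\end{aligned}
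$$

Its penalized version replaces the last constraint by the term $\gamma h\sum_i\xi_iy_i$ in the objective. On the grid, the equation $c(a)=b$ gives way to a pair of inequalities.

**Proposition 4.1.** *Let $\phi<c(a)<F$, and let $a_h\to a$ be grid points. For small $h$, problem (28) has a strict local solution with $y_i>0$ for $|x_i|<a_h$ and $\xi_i=\phi$ for $|x_i|\ge a_h$. It is also a strict local solution of the penalized version for all $\gamma\ge Ch^{-2}$. Its piecewise constant interpolant converges in $L^2(\Omega)$ to $(y^a,u^a,\xi^a)$ as $h\to0$.*

*Proof.* Determine $Q(t)=\beta_ht+\frac12c_ht^2-\frac16\kappa_ht^3$ by

$$
Q(h)=(c_h-\phi)h^2,\qquad Q(a_h+h)=Q(a_h-h),\qquad Q(a_h)+2\nu\kappa_h=\tau .
$$

After the first two equations are divided by $h$, this linear system converges to $Q'(0)=0$, $Q'(a)=0$, $Q(a)+2\nu\kappa=\tau$. The limit system is uniquely solvable. Hence $Q$ exists for small $h$, and $(\beta_h,c_h,\kappa_h)\to(0,c(a),2c(a)/a)$.

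With $t_i=a_h-|x_i|$, put $(y_i,\xi_i)=(Q(t_i),0)$ if $t_i>0$, and $(y_i,\xi_i)=(0,\phi)$ otherwise. Central second differences are exact for cubics, so the state equation gives

$$
u_i=F-c_h+\kappa_ht_i\quad(t_i\ge0),\qquad u_i=\psi\quad(t_i<0).
$$

This proves the convergence. Since $c(a)<F$, all $u_i$ are positive for small $h$. The function $Q(t)/t$ is concave. Since $c(a)>\phi$, it is at least a fixed positive multiple of $h$ at $t=h$ and at $t=a_h$. Hence $y_i\ge h^2/C$ whenever $t_i>0$.

After eliminating $u$, the penalized problem has only box constraints. The derivatives of its objective with respect to $y_i$ and $\xi_i$ are

$$
h\big(\gamma\xi_i-\nu(\Delta_hu)_i\big)+(y_0-\tau)\delta_{i0}\qquad\text{and}\qquad h(\gamma y_i-\nu u_i).
$$

Let $\gamma\ge Ch^{-2}$ with $C$ large. For $t_i>0$, the first derivative vanishes; at $i=0$ this follows from $(\Delta_hu)_0=-2\kappa_h/h$ and $y_0-\tau=-2\nu\kappa_h$. The second one is positive. For $t_i\le0$, the first is positive and the second is negative.

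So every active bound has a non-zero multiplier of the correct sign. The Hessian with respect to the free variables $(y_i)_{t_i>0}$ is positive definite. By the second order sufficient conditions, the point is a strict local solution of the penalized problem. It satisfies $\xi_iy_i=0$, so it is also a strict local solution of (28). $\square$

**Example 4.2.** Take $F=5$, $\phi=1$, $\tau=1/6$ and $\nu=1/576$. Then $\psi=4$, $b=3$, $\sigma=2$ and

$$
c(a)=\frac{24a}{24a^3+1}.
$$

Every feasible state satisfies $\int y''\le0$, so (8) gives

$$
J(y,u)\ge16\nu+j(y)+\tfrac92\nu\,|\{y>0\}| .
$$

This is at least $24\nu$ if $y(0)=0$, and at least $25\nu$ if $|\Lambda|=0$. On the other hand, $J(y^a,u^a)=22.5\,\nu$ for $a=1/2$. Every global solution therefore has $y(0)>0$ and $|\Lambda|>0$. Corollary 2.6 applies to it, and Theorem 3.7 applies to every weakly convergent sequence of global solutions of (11) with $\gamma_k\to\infty$.

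The lift-off condition $c(a)=3$ holds only for $a=1/2$ and $a=(\sqrt{21}-3)/12$. In contrast, $1<c(a)<5$ for all $a\in[0.05,0.95]$. By Proposition 4.1 and compactness, for small $h$ every grid point in this interval is the free boundary of a strict local solution of (28), and the penalty is locally exact at each of them. Under an active force bound, exactness of the discrete penalty therefore does not certify that the computed point is close to a stationary point of (1).
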